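# Verification for Ill-Posed Semidefinite Programs with Interval Data, without Boundedness Qualifications

Claude

*Autonomous unpublished manuscript*

**Keywords:** Semidefinite programming, ill-posed problems, interval data, facial reduction, rounding errors

**AMS Subject classification:** primary 90C22, secondary 65G20

**Abstract**

Jansson's verified bounds for ill-posed semidefinite programs need a priori bounds for nearly optimal solutions. We remove this requirement. The data may depend affinely on $\ell$ parameters, each entering with rank one, which covers interval data with any mixture of exact and uncertain entries. We give certificates, made of polynomially many real numbers, for lower and upper bounds of both optimal values on a box of parameters. Every bound that holds with a positive margin on the box enlarged by the factor $10(\ell+1)^2$ has a certificate. For the two bounds that assert feasibility, the feasible points must have a common norm bound, which need not be known. Without this proviso the question is coNP-hard for every enlargement factor. If all nonzero data have the same relative tolerance, the certificates can be checked in floating point arithmetic. We do not claim that they can be found in polynomial time.

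## 1 Introduction

When Slater's condition fails, small residuals say little about the optimal value of a semidefinite program. Jansson [5, Theorems 1–3] showed that rigorous bounds can still be obtained from two *boundedness qualifications*, PBQ and DBQ. These supply bounds for $\varepsilon$-optimal primal and dual solutions that do not depend on $\varepsilon$. Weighting the residuals with them gives a lower bound for the primal value $f_p^*$ and an upper bound for the dual value $f_d^*$, also for interval data.

This result has three limitations. The a priori bounds must come from the user, and finite ones do not exist if the optimal value is not attained. The two computed numbers form an enclosure only if the duality gap is known to vanish. Finally, for interval data there is no estimate of the overestimation.

The later verification methods of Jansson, Chaykin and Keil [7], Jansson [6] and Lange [9] likewise rely on a priori bounds or on well-posedness. A single problem with exact data can be certified without either, by facial reduction (Borwein and Wolkowicz [2], Ramana [15], Liu and Pataki [11]) or by algebraic methods (Kolmogorov, Naldi and Zapata [8]). A box of data, however, contains infinitely many problems, each with its own reduction sequence. Peña [14] and Lewis [10] characterize the structured distance from a well-posed conic system to ill-posedness, and Filipowski [3] treats sparse linear programs with approximate data.

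Our goal is one short certificate for a whole box, all of whose problems may be ill-posed. We assume that each of the $\ell$ parameters enters the data with rank one. Theorem 3 then encloses $f_p^*$ and $f_d^*$ separately, with no qualification and no assumption on the duality gap. The enclosures are at least as tight as the exact ranges on a box that is $10(\ell+1)^2$ times wider, where the ends that assert feasibility refer to uniformly bounded feasible points. The factor does not depend on the size, the singularity degree or the solutions of the problem.

The idea is to apply Jansson's estimate with an unknown multiple of trial bounds, and to show that it returns a smaller multiple. Such contraction arguments are standard for systems of equations [18]. The model for their near-optimality is Rump's theorem [17] that ill-conditioned matrices are componentwise near to singularity, which Zhang [19] sharpened by plank theorems. Our Lemma 2 is a conic statement of this kind that allows unbounded solution sets. For $\ell=0$ our certificates reduce to the known ones from facial reduction.

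Section 2 contains an example, and Section 3 the main results. Section 4 uses two graph problems to explain the remaining role of boundedness. Rounding errors are treated in Section 5, and Section 6 concludes.

## 2 Example

For $|\xi|\le\delta<1$ consider the problem in a $3\times3$ matrix

$$
f_p^*(\xi)=\inf\{X_{11}+2X_{12}+2X_{23}:\ X_{33}=0,\ (1+\xi)X_{12}=1,\ X\succeq0\}.
$$

Feasible matrices have $X_{23}=0$ and $X_{11}>0$, and the value $f_p^*(\xi)=2/(1+\xi)$ is not attained. Every dual slack matrix has $Z_{22}=0$ and $Z_{23}=1$, so the dual is infeasible. Hence PBQ holds only with an infinite bound, and the lower bound of [5, Theorem 2] is $-\infty$ for every dual approximation.

To exclude objective values at most $\theta<2$, we homogenize with $\tau,\sigma\ge0$:

$$
X_{33}=0,\qquad (1+\xi)X_{12}-\tau=0,\qquad X_{11}+2X_{12}+2X_{23}-\theta\tau+\sigma=0 .
$$

The first equation gives $X_{23}=0$. The other two then give

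$$
\tau\le\frac{2\delta}{2-\theta}\,|X_{12}|,\qquad |X_{12}|\le\tau+\delta|X_{12}| .
$$

Suppose that $2\delta/(2-\theta)<d<1-\delta$, and put $t=\max\{\tau/d,|X_{12}|\}$. The two inequalities imply $t\le\gamma t$ with some $\gamma<1$, so $\tau=0$. Therefore

$$
f_p^*(\xi)\ge 2-\frac{2\delta}{1-\delta}\qquad\text{for }|\xi|\le\delta .
$$

The exact minimum is $2-2\delta/(1+\delta)$. No bound for $X$ was used, and $X_{22}$ is indeed unbounded.

## 3 Basic Theory

Let $X$ range over the symmetric block diagonal matrices with block sizes $s_1,\dots,s_n$, and write $\mathcal AX=(\langle A_i,X\rangle)_{i=1}^m$. For data $P=(\mathcal A,b,C)$ put

$$
f_p^*=\inf\{\langle C,X\rangle:\mathcal AX=b,\ X\succeq0\},\qquad
f_d^*=\sup\{b^Ty:\ C-\mathcal A^*y\succeq0\},
$$

with $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$. Absolute values and inequalities between vectors are understood entrywise, and $\|\cdot\|$ is the Euclidean norm.

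The uncertain data are $P(\xi)=P+\sum_{k=1}^\ell\xi_kP^{(k)}$, with optimal values $f_p^*(\xi)$ and $f_d^*(\xi)$. We assume throughout that each map

$$
(X,\tau)\mapsto\big(\mathcal A^{(k)}X-\tau b^{(k)},\ \langle C^{(k)},X\rangle\big)\quad\text{has rank at most one.} \tag{1}
$$

This holds for interval data with arbitrary radii, where each parameter moves one entry. It also holds if each parameter affects only one constraint, or only $b$, or only $C$.

We first study homogeneous systems. Let $\mathcal K\subset\mathbf R^N$ be the product of a cone of block diagonal positive semidefinite matrices, of total order $s$, and a space of free variables. Let

$$
M(\xi)=M+\sum_{k=1}^\ell\xi_ku_kv_k^T .
$$

A *$\delta$-solution* is an $x\in\mathcal K$ with $M(\xi)x=0$ for some $\|\xi\|_\infty\le\delta$. As in the theorem of Oettli and Prager [13],

$$
\{M(\xi)x:\|\xi\|_\infty\le\delta\}=\Big\{Mx+\sum_{k=1}^\ell w_ku_k:\ |w_k|\le\delta|v_k^Tx|\Big\}. \tag{2}
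$$

A *state* $(\mathcal F,D)$ consists of a face $\mathcal F$ of $\mathcal K$ and a set $D\subseteq\{1,\dots,\ell\}$. It records the information that $x\in\mathcal F$ and $v_k^Tx=0$ for $k\in D$. The dual cone of $\mathcal F$ is denoted by $\mathcal F^*$.

**Definition.** Let $\delta>0$. A *$\delta$-test* at $(\mathcal F,D)$ consists of

- a vector $v_0\in\mathcal F^*$, for which we put $u_0=0$;
- a nonempty set $E\subseteq\{0,\dots,\ell\}\setminus D$, with weights $0<d_k<\infty$ for $k\in E$;
- for each $e\in E$ and each sign $\epsilon=\pm1$, vectors $z$ and $g=(g_0,\dots,g_\ell)$ such that

$$
M^Tz+\sum_{k=0}^\ell g_kv_k-\epsilon v_e\in\mathcal F^*, \tag{3}
$$

$$
\sum_{k=0}^\ell\big(|g_k|+\delta|u_k^Tz|\big)\,d_k<d_e . \tag{4}
$$

Here $d_k=0$ for $k\in D$, $d_k=\infty$ for $k\notin D\cup E$, and $0\cdot\infty=0$.

Condition (3) says that the free part vanishes and that the matrix part is positive semidefinite on a given subspace. Thus a test is checked with polynomially many arithmetic operations.

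**Lemma 1** *For every $\delta$-test at $(\mathcal F,D)$ there is a constant $\Gamma$ such that $|v_e^Tx|\le\Gamma\|M(\xi)x\|$ for all $e\in E$, all $\|\xi\|_\infty\le\delta$, and all $x\in\mathcal F$ with $v_k^Tx=0$ for $k\in D$.*

*Proof.* Put $t=\max_{k\in E}|v_k^Tx|/d_k$ and $\xi_0=0$. By (3),

$$
\epsilon v_e^Tx\le z^TM(\xi)x+\sum_{k=0}^\ell(g_k-\xi_ku_k^Tz)\,v_k^Tx .
$$

By (4) the sum is at most $\gamma td_e$, where $\gamma<1$ depends only on the test. Dividing by $d_e$ and maximizing over $e$ and $\epsilon$ gives $(1-\gamma)t\le\max_{e,\epsilon}(\|z\|/d_e)\,\|M(\xi)x\|$. ∎

After a test we add $E\setminus\{0\}$ to $D$. If $0\in E$, we also replace $\mathcal F$ by the face $\mathcal F\cap v_0^\perp$. For $a\in\mathcal K^*$ we use two kinds of certificates:

- A *$\delta$-chain for $a$* is a sequence of $\delta$-tests that leads from $(\mathcal K,\emptyset)$ to a state with $\mathcal F\subseteq a^\perp$.
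- A *direct $\delta$-test for $a$* is a $\delta$-test at $(\mathcal K,\emptyset)$ with $v_0=a$ and $0\in E$.

The next two theorems describe what they can prove, up to the factor

$$
\kappa:=10(\ell+1)^2 .
$$

**Theorem 1** *Let $a\in\mathcal K^*$ and $\delta>0$.*

*(i) If there is a $\delta$-chain for $a$, then $a^Tx=0$ for every $\delta$-solution $x$.*

*(ii) If $a^Tx=0$ for every $\kappa\delta$-solution $x$, then there is a $\delta$-chain for $a$ with at most $s+\ell$ tests.*

**Theorem 2** *Let $a\in\mathcal K^*$ and $\delta>0$, and consider the property*

$$
\exists\,\Gamma>0:\quad a^Tx\le\Gamma\|M(\xi)x\|\quad\text{for all }x\in\mathcal K,\ \|\xi\|_\infty\le\rho . \tag{5}
$$

*(i) If there is a direct $\delta$-test for $a$, then (5) holds with $\rho=\delta$.*

*(ii) If (5) holds with $\rho=\kappa\delta$, then there is a direct $\delta$-test for $a$.*

In both theorems, part (i) follows at once from Lemma 1. For the converse statements we use the calculus of relative interiors [16, Section 6] and the following facts from [16, Theorem 11.2, Corollaries 16.4.2 and 37.3.2].

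(a) If a subspace misses a nonempty relatively open convex set, then some linear functional vanishes on the subspace and is positive on the set.

(b) If a subspace $\mathcal L$ meets the relative interior of a convex cone $\mathcal D$, then $(\mathcal L\cap\mathcal D)^*=\mathcal L^\perp+\mathcal D^*$.

(c) For a continuous concave-convex function on a product of two nonempty closed convex sets, one of them bounded, supremum and infimum can be interchanged.

Applying (c) to the unit ball of a closed convex cone $\mathcal D$ gives:

(d) If $\psi$ and $R$ are linear and $\psi(x)+\Gamma\|Rx\|\ge0$ on $\mathcal D$, with $\Gamma\ge0$, then $\psi(x)+z^TRx\ge0$ on $\mathcal D$ for some $z$ with $\|z\|\le\Gamma$.

The following lemma produces the weights. A subscript $E$ denotes projection onto the coordinates with index in $E$.

**Lemma 2** *Let $K$ be a set of $\nu$ indices, $\delta>0$ and $\eta\ge10\nu^2\delta$. Let $\mathcal G\subseteq\mathbf R^K\times\mathbf R^K$ be a convex cone containing $0$, and let $\mathcal O$ be a nonempty relatively open convex set with $\mathcal O+\mathcal G\subseteq\mathcal O$. Call $E\subseteq K$ blocking if no $(q,w)\in\mathcal O$ satisfies $|w_E|\le\eta|q_E|$.*

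*If $E$ is a minimal blocking set, then $E\neq\emptyset$, and there is a positive $d\in\mathbf R^E$ with the following property. For each $e\in E$ and $\epsilon=\pm1$ there are $g,\lambda\in\mathbf R^E$ with*

$$
\epsilon q_e\le g^Tq_E+\lambda^Tw_E\ \text{ on }\mathcal G,\qquad (|g|+\delta|\lambda|)^Td<d_e/2 . \tag{6}
$$

*Proof.* Since $\mathcal O\ne\emptyset$, the empty set is not blocking. Let $\mathcal H$ be the closure of $\mathcal G_E$. The set $\mathcal O_E$ is convex and relatively open. For $p\in\mathcal O_E$ and $h\in\mathcal H$ the point $p+2h$ lies in its closure, so the midpoint $p+h$ lies in $\mathcal O_E$. Hence

$$
\mathcal O_E+\mathcal H\subseteq\mathcal O_E . \tag{7}
$$

For $d\ge0$ define

$$
B(d)=\{(q,w):|q|\le d,\ |w|\le\delta d\},\qquad \Phi_e(d)=\max\{|q_e|:(q,w)\in\mathcal H\cap B(d)\}.
$$

Each $\Phi_e$ is nondecreasing and positively homogeneous. Start with $d=(1,\dots,1)$. As long as some $e$ has $\Phi_e(d)\ge d_e/2$, choose one such $e$ and double $d_e$. By monotonicity, an index that has been doubled at least once satisfies $\Phi_e(d)\ge d_e/4$ from then on.

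Suppose that this process never stops. Then $\|d\|_\infty\to\infty$, and $d/\|d\|_\infty$ has an accumulation point $\bar d\ne0$. Every $e$ with $\bar d_e>0$ has been doubled. By compactness, for each such $e$ there is a point $(q^e,w^e)\in\mathcal H\cap B(\bar d)$ with $|q^e_e|\ge\bar d_e/4$. Put

$$
(q,w)=\sum_{e:\,\bar d_e>0}t_e\,(q^e,w^e)\in\mathcal H,
$$

where the $t_e$ are independent and uniformly distributed on $[0,1]$. When the other coefficients are fixed, the event $|q_e|<\bar d_e/(9\nu)$ confines $t_e$ to an interval of length at most $8/(9\nu)$. There are at most $\nu$ such events, so some choice avoids all of them. For this choice

$$
q\ne0,\qquad |w|\le\nu\delta\bar d\le9\nu^2\delta\,|q| .
$$

The set $E'=\{k\in E:q_k=0\}$ is a proper subset of $E$, and $w$ vanishes on it. By minimality there is $(q',w')\in\mathcal O_E$ with $|w'_k|\le\eta|q'_k|$ for $k\in E'$. By (7), $(q'+tq,\,w'+tw)\in\mathcal O_E$ for all $t\ge0$. The inequality

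$$
|w'_k+tw_k|\le\eta\,|q'_k+tq_k|
$$

holds on $E'$ for every $t$. It holds on $E\setminus E'$ for large $t$, because there $|w_k|<\eta|q_k|$. Thus $E$ is not blocking, a contradiction.

The process therefore stops at a vector $d$ with $\Phi_e(d)<d_e/2$ for all $e$. Since $\mathcal H^{**}=\mathcal H$, fact (c) gives

$$
\inf_{h\in\mathcal H^*}\ \max_{(q,w)\in B(d)}\big(\epsilon q_e+h^T(q,w)\big)=\max_{(q,w)\in\mathcal H\cap B(d)}\epsilon q_e<d_e/2 .
$$

Choose $h$ for which the inner maximum is below $d_e/2$, and write the functional in parentheses as $g^Tq+\lambda^Tw$. Its maximum over $B(d)$ is $(|g|+\delta|\lambda|)^Td$. This proves (6). ∎

*Proof of Theorem 1(ii).* Let $(\mathcal F,D)$ be a state with $\mathcal F\not\subseteq a^\perp$. It suffices to construct a test that shrinks $\mathcal F$ or enlarges $D$, since this can happen at most $s+\ell$ times. Put $K=\{1,\dots,\ell\}\setminus D$ and

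$$
\mathcal L=\Big\{(x,w)\in\mathbf R^N\times\mathbf R^K:\ Mx+\sum_{k\in K}w_ku_k=0,\ \ v_k^Tx=0\ (k\in D)\Big\}.
$$

The elements of $\mathcal L^\perp$ have the form

$$
\Big(M^Tz+\sum_{k\in D}g_kv_k,\ \ (u_k^Tz)_{k\in K}\Big). \tag{8}
$$

*Case 1: $\mathcal L$ misses $\operatorname{ri}\mathcal F\times\mathbf R^K$.* By (a), some vector (8) is positive on this set. Its second part must vanish. Its first part $v_0$ lies in $\mathcal F^*$ and is not orthogonal to $\mathcal F$. Take $E=\{0\}$, $d_0=1$ and the multipliers $\epsilon z,\epsilon g$, with $g_k=0$ for $k\notin D$. The left sides of (3) and (4) are zero, and the face shrinks. This is an ordinary facial reduction step.

*Case 2: $\mathcal L$ meets $\operatorname{ri}\mathcal F\times\mathbf R^K$.* This intersection is then the relative interior of the cone $\mathcal C=\mathcal L\cap(\mathcal F\times\mathbf R^K)$. Let $\mathcal G$ and $\mathcal O$ be the images of $\mathcal C$ and $\operatorname{ri}\mathcal C$ under

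$$
(x,w)\mapsto\big((v_k^Tx)_{k\in K},\,w\big), \tag{9}
$$

and let $\eta=\kappa\delta$. By (2), a point of $\mathcal O$ with $|w|\le\eta|q|$ would come from an $\eta$-solution $x\in\operatorname{ri}\mathcal F$. Such an $x$ has $a^Tx>0$, contrary to the hypothesis. Hence $K$ is blocking, and Lemma 2 applies to a minimal blocking set $E\subseteq K$.

Extend $g$ and $\lambda$ by zeros to $K$. By (6), the vector $(\sum_{k\in E}g_kv_k-\epsilon v_e,\ \lambda)$ lies in $\mathcal C^*$. By (b), adding a suitable vector (8) moves it into $\mathcal F^*\times\{0\}$. With $v_0=0$ and $g_0=0$, the first component is (3). The second component says that $u_k^Tz=-\lambda_k$ for $k\in K$, so (6) gives (4). This test enlarges $D$. ∎

*Proof of Theorem 2(ii).* Let $\eta=\kappa\delta$, $v_0=a$ and $K=\{0,\dots,\ell\}$. Fix $x^\circ\in\operatorname{int}\mathcal K$. If $x+x^\circ\in\mathcal K$, then $|a^Tx|\le a^T(x+x^\circ)+a^Tx^\circ$. By (5) there is therefore a constant $c>0$ with

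$$
\eta|a^Tx|\le c\,(\|M(\xi)x\|+1)\quad\text{for }x+x^\circ\in\mathcal K,\ \|\xi\|_\infty\le\eta . \tag{10}
$$

For $(x,w)\in\mathbf R^N\times\mathbf R^K$ write $r=Mx+\sum_{k\ge1}w_ku_k$. Let $\mathcal G$ and $\mathcal O$ be the images under (9) of

$$
\{x\in\mathcal K,\ w_0\ge c\|r\|\}\qquad\text{and}\qquad\{x+x^\circ\in\operatorname{int}\mathcal K,\ w_0>c(\|r\|+1)\}.
$$

The first set is a convex cone. The second is open, convex, and stable under addition of the first. So $\mathcal G$ and $\mathcal O$ satisfy the assumptions of Lemma 2.

If a point of $\mathcal O$ has $|w_k|\le\eta|q_k|$ for all $k\ge1$, then (2) and (10) give $w_0>\eta|q_0|$. Hence $K$ is blocking. The point $x=0$, $w=(2c,0,\dots,0)$ shows that every blocking set contains $0$.

Apply Lemma 2 to a minimal blocking set $E$, and extend $g$ and $\lambda$ by zeros. Taking $w_0=c\|r\|$ in (6) gives

$$
\sum_{k\ge0}g_kv_k^Tx-\epsilon v_e^Tx+\sum_{k\ge1}\lambda_kw_k+c|\lambda_0|\,\|r\|\ge0\quad\text{on }\mathcal K\times\mathbf R^\ell .
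$$

By (d), the last term can be replaced by $z^Tr$ for some $z$. Since $w_1,\dots,w_\ell$ are free, $u_k^Tz=-\lambda_k$ for $k\ge1$. The remaining inequality in $x$ is (3), and (6) gives (4). ∎

We return to the semidefinite program. For $\theta\in\mathbf R$ define

$$
\begin{aligned}
M_p(X,\tau,\sigma)&=\big(\mathcal AX-\tau b,\ \ \langle C,X\rangle-\theta\tau+\sigma\big),\\
M_d(Z,\tau,\sigma,y)&=\big(Z+\mathcal A^*y-\tau C,\ \ \theta\tau-b^Ty+\sigma\big),
\end{aligned}
$$

where $X,Z\succeq0$, $\tau,\sigma\ge0$, and $y$ is free. The parameter $\xi_k$ perturbs $M_p$ by the map (1), and $M_d$ by its adjoint up to the sign of $\tau$. Both systems therefore have the form studied above. We use the following certificates.

| Bound | System | Certificate |
|---|---|---|
| $f_p^*\ge\theta$ | $M_p$ | $\delta$-chain for $\tau$ |
| $f_d^*\le\theta$ | $M_d$ | $\delta$-chain for $\tau$ |
| $f_p^*\le\theta$ | $M_d$ | direct $\delta$-test for $\sigma$ |
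| $f_d^*\ge\theta$ | $M_p$ | direct $\delta$-test for $\sigma$ |

Let $\underline f_p,\underline f_d$ be the suprema of the certified lower bounds, and $\overline f_p,\overline f_d$ the infima of the certified upper bounds. We compare them with four exact quantities. The first two are

$$
\underline\varphi_p(\rho)=\inf_{\|\xi\|_\infty\le\rho}f_p^*(\xi),\qquad
\overline\varphi_d(\rho)=\sup_{\|\xi\|_\infty\le\rho}f_d^*(\xi).
$$

Next, $\overline\varphi_p(\rho)$ is the infimum of all $\theta$ for which some bounded set contains, for every $\|\xi\|_\infty\le\rho$, a primal feasible point of $P(\xi)$ with value at most $\theta$. Likewise, $\underline\varphi_d(\rho)$ is the supremum of all $\theta$ for which some bounded set contains, for every such $\xi$, a dual feasible point with value at least $\theta$. The bounded set may depend on $\theta$, so unattained optimal values are allowed.

**Theorem 3** *Let the data satisfy (1), and let $\delta>0$ and $\kappa=10(\ell+1)^2$. Then:*

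*(i) For all $\|\xi\|_\infty\le\delta$,*

$$
\underline f_p\le f_p^*(\xi)\le\overline f_p,\qquad \underline f_d\le f_d^*(\xi)\le\overline f_d .
$$

*(ii) The certified bounds satisfy*

$$
\underline\varphi_p(\kappa\delta)\le\underline f_p\le\underline\varphi_p(\delta),\qquad
\overline\varphi_p(\delta)\le\overline f_p\le\overline\varphi_p(\kappa\delta).
$$

*More precisely, every $\theta<\underline\varphi_p(\kappa\delta)$ is a certified lower bound, and every $\theta>\overline\varphi_p(\kappa\delta)$ is a certified upper bound. The same statements hold for the dual.*

*(iii) For exact data ($\ell=0$), $\underline f_p=\overline f_p=f_p^*$ and $\underline f_d=\overline f_d=f_d^*$.*

*(iv) For every $\alpha>0$, the factor $\kappa$ in (ii) can be replaced by $1+\alpha$ if the box is divided into $\lceil\kappa/\alpha\rceil^\ell$ subboxes with one certificate each.*

Notice that $\underline f_p$ and $\overline f_d$ correspond to the two bounds of [5]. For them, (ii) involves no boundedness at all: if $\theta$ cannot be certified as a lower bound, then $f_p^*(\xi)\le\theta$ for some $\|\xi\|_\infty\le\kappa\delta$. The other two bounds remove the assumption of a zero duality gap in [5, Theorem 3(iv)]. As a termination criterion, one can thus stop when a certified upper and a certified lower bound of the same optimal value are close enough.

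*Proof.* The system $M_p$ has a $\rho$-solution with $\tau>0$ exactly when some $P(\xi)$ with $\|\xi\|_\infty\le\rho$ has a primal feasible point of value at most $\theta$. The absence of such solutions follows from $\theta<\underline\varphi_p(\rho)$, and it implies $\theta\le\underline\varphi_p(\rho)$. Theorem 1 therefore gives (ii) for $\underline f_p$. The same argument with $M_d$ treats $\overline f_d$.

By (d) and the Cauchy–Schwarz inequality, property (5) for $a^Tx=\sigma$ is equivalent to the existence of uniformly bounded vectors $z(\xi)$ with $z(\xi)^TM(\xi)x\ge\sigma$ on $\mathcal K$. For $M_p$ and $z=(-y,\lambda)$, this inequality means

$$
\lambda C-\mathcal A^*y\succeq0,\qquad b^Ty\ge\lambda\theta,\qquad\lambda\ge1,
$$

with the data taken at $\xi$. For $M_d$ and $z=(X,\lambda)$ it means

$$
X\succeq0,\qquad\mathcal AX=\lambda b,\qquad\langle C,X\rangle\le\lambda\theta,\qquad\lambda\ge1 .
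$$

Dividing by $\lambda$ gives uniformly bounded feasible points whose value is at least $\theta$ in the first case and at most $\theta$ in the second. Conversely, such points give vectors $z(\xi)$ with $\lambda=1$. Theorem 2 now proves (ii) for $\underline f_d$ and $\overline f_p$.

Statements (i) and (iii) follow from (ii) and the definitions. For (iv), divide each edge of the box into $\lceil\kappa/\alpha\rceil$ equal parts. Each subbox, enlarged by the factor $\kappa$ about its center, lies in the box of radius $(1+\alpha)\delta$. Apply (ii) at each center. ∎

In Section 2 we have $\kappa=40$, and $\overline\varphi_p(\rho)=2/(1-\rho)$ for $\rho<1$. For $\delta<1/40$, Theorem 3 adds the bounds $\overline f_p\le2/(1-40\delta)$ and $\overline f_d=-\infty$.

## 4 Two Graph Problems

We first consider problems that do satisfy a boundedness qualification.

**Corollary 4.1** *Let (1) hold, and suppose that all $P(\xi)$ with $\|\xi\|_\infty\le\kappa\delta$ satisfy PBQ with common finite bounds, which need not be known. Then*

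$$
\inf_{\|\xi\|_\infty\le\kappa\delta}f_p^*(\xi)\le\underline f_p\le\overline f_p\le\sup_{\|\xi\|_\infty\le\kappa\delta}f_p^*(\xi).
$$

*The same holds for the dual under DBQ.*

*Proof.* If the supremum is $+\infty$, the last inequality is trivial. Otherwise, for every larger $\theta$, PBQ provides feasible points of value at most $\theta$ in one bounded set. Hence the supremum equals $\overline\varphi_p(\kappa\delta)$, and Theorem 3 applies. The dual case is analogous. ∎

An instance is the Equicut relaxation in [5, Section 4]. It minimizes $\frac14\langle L,X\rangle$, where $L$ is the Laplace matrix, over all $X\succeq0$ with unit diagonal and entry sum zero. Arbitrarily small changes of the last constraint make it infeasible. We may keep the constraints exact and give each edge weight its own parameter. Then (1) holds, and the corollary yields a two-sided enclosure that respects the dependencies among the entries of $L$.

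It is natural to ask whether $\overline\varphi_p$ and $\underline\varphi_d$ can always be replaced by $\sup f_p^*$ and $\inf f_d^*$, perhaps with other certificates or a larger factor. The Max-Cut Problem gives an obstruction.

**Theorem 4** *For rational interval data it is coNP-hard to distinguish case (A) from case (B):*

*(A) $P(\xi)$ is dual feasible for every $\xi\in\mathbf R^\ell$.*

*(B) $P(\xi)$ is dual infeasible for some arbitrarily small $\xi$.*

*The same holds for primal feasibility.*

With a zero objective, such certificates would exist in case (A) and could not exist in case (B), whatever the factor. If they were bit strings of polynomial length, checkable in polynomial time, then NP = coNP would follow. If they consisted of polynomially many real numbers and were checked like ours, coNP would reduce to the existential theory of the reals.

*Proof.* It is NP-complete to decide whether a graph on $\ell$ vertices has a cut with at least $c$ edges [4]. Consider the following system in $t,y\in\mathbf R^\ell$:

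$$
\sum_{\{i,j\}\text{ edge}}(t_i-t_j)^2\le c-\tfrac12,\qquad
\begin{pmatrix}\xi_kt_k&1-t_k\\1-t_k&y_k\end{pmatrix}\succeq0\quad(k=1,\dots,\ell).
$$

By a Schur complement this is a linear matrix inequality, and each $\xi_k$ is a single entry of its data.

Suppose that every cut has at most $c-1$ edges, and let $\xi$ be arbitrary. Put $t_k=1$ if $\xi_k\ge0$, and choose $t_k$ negative and close to zero if $\xi_k<0$. The sum is then close to the size of a cut, so the first inequality holds. The others hold for large $y_k$. This is case (A).

Suppose that some cut has at least $c$ edges. Put $\xi_k=0$ on one side of it, and choose $\xi_k<0$ arbitrarily close to zero on the other. The matrix inequalities force $t_k=1$ on the first side and $t_k\le0$ on the second. The sum is then at least $c$, and we are in case (B).

For the primal form, introduce slack matrices and represent each $t_k$ and $y_k$ as the off-diagonal entry of an additional $2\times2$ block. ∎

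## 5 Verification

If some data are exact, a certificate may need irrational entries; compare Naldi and Sinn [12]. This does not happen for *relative tolerances*, where each nonzero entry of $b$ and of the upper triangles of $A_i$ and $C$ is multiplied by its own factor $1+\xi_k$. This model covers the rounding of the input.

We use binary floating point arithmetic with directed rounding and unrestricted exponent range. In this section $N=m+2+\sum_js_j(s_j+1)/2$.

**Theorem 5** *Assume relative tolerances, and let $0<\rho\le1$ and $\delta=\rho/(30N^4)$. Suppose that*

$$
\theta<\underline\varphi_p(\rho),\quad\theta>\overline\varphi_p(\rho),\quad\theta<\underline\varphi_d(\rho),\quad\text{or}\quad\theta>\overline\varphi_d(\rho).
$$

*Then the corresponding bound $\theta$, for all $\|\xi\|_\infty\le\delta$, has a certificate consisting of polynomially many floating point numbers with*

$$
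\log_2(1/\rho)+6\log_2N+O(1)
$$

*mantissa bits, and interval arithmetic of this precision confirms it. If $P$, $\theta$ and $\rho$ are rational, the exponents can be chosen of polynomial length, and the check takes polynomial time.*

A method that knows the data only to relative accuracy $\rho$ cannot prove a bound that fails within this tolerance. In this sense the precision is optimal up to $O(\log N)$ bits.

*Proof.* **Perturbing all coefficients.** Let $M$ be $M_p$ or $M_d$, written in upper triangular matrix entries, and let $\mathbf 1_f$ denote the $f$th unit vector. Give every nonzero entry $M_{if}$ a parameter $k$, with $u_k=M_{if}\mathbf 1_i$ and $v_k=\mathbf 1_f$. There are fewer than $N^2$ parameters, so for this family $\kappa\delta\le\eta:=\rho/3$. At radius $\delta$ the family contains the systems of all $P(\xi)$ with $\|\xi\|_\infty\le\delta$.

Conversely, let $|M'-M|\le\eta|M|$. Scale the rows of $M'$ so that $\theta$ and the coefficients of $Z$ regain their original values, and then rescale $\sigma$. All scaling factors lie in $[1/2,2]$. The result is the system of some $P(\xi)$ with $\|\xi\|_\infty\le2\eta/(1-\eta)\le\rho$. By the proof of Theorem 3, the new family therefore satisfies the hypothesis of Theorem 1(ii) or Theorem 2(ii).

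**Coordinate faces.** Let $\mathcal F$ be the face on which all rows and columns outside an index set $J$ vanish. Suppose that $v_k$ selects a diagonal entry $(j,j)$ for some $k\in D$ and $j\in J$. Then the test with $v_0=v_k$, $E=\{0\}$, $z=0$ and $g=\epsilon\mathbf 1_k$ removes $j$ from $J$, and it needs no arithmetic.

Otherwise let $x$ be the identity on $J$, with all other entries zero, and put $w_k=-v_k^Tx$. Since $M=\sum_ku_kv_k^T$, this point lies in $\mathcal L$, and Case 2 applies. Hence only coordinate faces are needed. In every test from Case 2 or Theorem 2, the vectors $v_e$ with $e\in E$ are unit vectors, and (4) holds with $d_e/2$ on the right.

**A checkable inequality.** Fix such a test. Put $\omega_f=0$ if the coordinate $f$ vanishes on $\mathcal F$, and $\omega_f=\min\{d_k:v_k=\mathbf 1_f\}$ otherwise, with $\min\emptyset=\infty$. Let $I=\{j\in J:\omega_{jj}<\infty\}$. For $i\ne j$ in $I$ and in a common block, replace $\omega_{ij}$ by $\min\{\omega_{ij},\sqrt{\omega_{ii}\omega_{jj}}\}$. With $x$ and $t$ as in Lemma 1, we have $|x_f|\le t\omega_f$ whenever $\omega_f$ is finite.

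Write $\widehat S$ for the coefficient vector of the functional $\langle S,\cdot\rangle$. For each $e$ and $\epsilon$ the certificate supplies $z$ and a block diagonal matrix $L$, and we check

$$
\Big(\big|\epsilon v_e+\widehat{LL^T}-M^Tz\big|+\delta|M|^T|z|\Big)^T\omega<d_e . \tag{11}
$$

Since $LL^T\succeq0$, this gives $\epsilon v_e^Tx\le z^TM(\xi)x+\gamma td_e$ with $\gamma<1$. The conclusion of Lemma 1 follows as before.

Take $z$ from the test. Let $S=LL^T$ be the principal submatrix on $J$ of the matrix in (3), padded with zeros. On the coordinates that do not vanish on $\mathcal F$, we have $\epsilon v_e+\widehat S-M^Tz=\sum_kg_kv_k$. Hence the left side of (11) is below $d_e/2$.

For $j\in J\setminus I$, condition (4) forces $S_{jj}=0$. So the rows of $L$ outside $I$ vanish. Consequently, at a coordinate with $\omega_f=\infty$ every single term in (11) is zero, and it is also computed as zero.

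**Rounding errors.** The bound just obtained gives $\omega^T|M|^T|z|\le d_e/(2\delta)$. Together with $\omega^Tv_e\le d_e$ this yields

$$
\sum_{j\in I}\omega_{jj}S_{jj}\le\frac{d_e}2+d_e+\frac{d_e}{2\delta}\le\frac{2d_e}\delta .
$$

Moreover $(|L||L|^T)_{ij}\le\sqrt{S_{ii}S_{jj}}$. By the Cauchy–Schwarz inequality,

$$
\omega^T\Big(v_e+|M|^T|z|+\widehat{|L||L|^T}\Big)\le d_e+\frac{d_e}{2\delta}+N\sum_{j\in I}\omega_{jj}S_{jj}\le\frac{4Nd_e}\delta . \tag{12}
$$

Let $\mathbf u$ be the unit roundoff. Round $d$, $z$ and $L$, enclose $M$ and $\delta$ in machine intervals, and evaluate (11) with outward rounding. All sums have $O(N)$ terms. The standard error bound for sums of products shows that the result grows by at most $O(N\mathbf u)$ times the left side of (12). This is less than $d_e/4$ if $\mathbf u\le c_0\delta/N^2$, for a small absolute constant $c_0$. The stated mantissa length follows.

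**Exponents.** By homogeneity we may assume $d_e\ge1$ on $E$. Fix the zero patterns, the signs inside the absolute values, and the terms that attain the minima defining $\omega$. Then (12) and (11), the latter with "$\le d_e/2$", become part of a solvable rational polynomial system of bounded degree and polynomial size in $d,\omega,z,L$.

A solvable system of polynomial equations and weak inequalities of bounded degree and encoding length $\beta$ has a solution of norm at most $2^{2^{\operatorname{poly}(\beta)}}$ [1]. Take such a solution. Replace by zero all entries of $z$ and $L$ of modulus below $2^{-2^{\operatorname{poly}(\beta)}}$, with a sufficiently large polynomial. This changes the left side of (11) by less than $1/8\le d_e/8$ and preserves (12). After rounding, the computed value is below $(\frac12+\frac18+\frac14)d_e<d_e$, and all exponents have polynomial length. ∎

## 6 Conclusion

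For interval data, and more generally for parameters of rank one, both optimal values of an ill-posed semidefinite program can be verified without a priori bounds. The price is a factor $10(\ell+1)^2$ in the radius. The two bounds that assert feasibility also need uniformly bounded feasible points to exist, and Theorem 4 explains why.

Our results concern the existence and the checking of certificates. We have not bounded the number of doublings in Lemma 2, we do not claim that the factor is best possible, and we report no numerical experiments. When good a priori bounds are available, the formulas of [5] remain cheaper to evaluate.
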